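# Secure Coded Caching over Unlimited Rounds of Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure coded caching, a user must learn nothing about the files it did not request. The standard schemes guarantee this for one round of requests by spending one-time keys. This paper studies the cost of guaranteeing it indefinitely from a single cache placement, as a device-to-device (D2D) network must once its server has left. There are $N\ge2$ files and $K\ge3$ users, each with a cache of $M$ files.

We first consider reusable schemes, which apply the same encoders and decoders in every round. For $t=1,\dots,K-1$, we construct one with $M=N\left(1+t\frac{K-2}{K-1}\right)$. Its rate is $K/t$ under D2D delivery, and $K/(t+1)$ when a server computes the signals from the library and the cache contents. For fixed $K$ and $M/N$, as $N\to\infty$, the server trade-off is exactly optimal among all reusable schemes, linear or not. In the same limit, the D2D rate is optimal within a factor $1+1/t$, and $t=1$ gives the smallest feasible D2D cache size. For every finite $N$, the D2D rate is optimal within a factor 21.

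We then allow schemes that keep state and adapt to past rounds. If $M=O(N)$, they still need rate $\Omega(K/\log K)$. A single round needs only a constant rate when $M$ is proportional to $N$ and the library is large.

**Index Terms.** Device-to-device communications, coded caching, secure caching, secret sharing, key reuse.

## I. Introduction

Caching moves network traffic away from busy hours by storing content at the users in advance. Maddah-Ali and Niesen [1] showed that, with suitably designed caches, one coded transmission can serve many users. When each user stores a fixed fraction of the library, the delivery rate stays bounded however many users there are. Ji, Caire and Molisch [2] obtained the same gain in device-to-device (D2D) networks, where the users serve one another. For delivery by a server, the optimal rate is known under uncoded placement [3], and within a factor of about two in general [4].

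Two kinds of confidentiality have been added to this model. *Secure delivery* protects the library from an outside listener [5]. *Secure caching* protects each file from the users who did not request it [6]. Zewail and Yener [7] studied secure caching in D2D networks. By combining secret sharing with one-time pads, they achieved rate $K/t$ with memory $\frac{Nt}{K-t}+1+\frac1t$, which is a rate of about $1+N/M$ in large systems. Later work treats colluding users [8], demand privacy [9], the exact three-user trade-off [10] and limited connectivity [11].

These results impose secrecy on one delivery at a time. Yet caches are filled in order to be used many times, and a D2D network without its server has nobody to supply new keys. Reusing the old keys is unsafe. For example, run the scheme of [7], with linear secret sharing and $t\le K-2$, on two demand vectors that differ in one entry. The keys cancel in the sum of the two deliveries, and the other users learn part of the sum of the two files.

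There is one exception in [7, Sec. III-F]. At $M=N(K-1)$, it gives a scheme without keys, and that scheme can be run forever. This raises the question of how much memory a secure network needs to sustain itself. We are not aware of earlier bounds for this problem. Reference [12] addresses long-term privacy by refreshing the caches. A related requirement in cryptography is robustness in conditional disclosure of secrets [13], where the same randomness is used for several inputs.

In this paper, we call a scheme *reusable* if it remains secure when its encoders are applied to any sequence of demand vectors. Our results are as follows.

- We construct reusable schemes for the whole range of rates. The keyless scheme of [7] is the last member of the family.
- For every fixed $K\ge3$, as $N\to\infty$ with $M/N$ fixed, we determine the exact trade-off of reusable schemes under server delivery. Placement and delivery may be nonlinear and may mix different files. In the same limit, we determine the minimum D2D memory exactly, and the D2D rate within a factor that tends to one as $M/N$ grows.
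- For all finite $N$, we determine the D2D rate within a constant factor over the memory range of our scheme.
- For schemes with arbitrary state, we show that $M=O(N)$ forces rate $\Omega(K/\log K)$.

Thus the optimal reusable rate is about $KN/M$ when $N\ll M\le KN$. The coded caching gain no longer grows with the number of users.

The construction applies the deliveries of [1] and [2] to additive shares, as used in [7] and [14]. Its parity checks are of the kind used in determinant codes [15]. The exact lower bound borrows from the nested subspace intersections used to bound *linear* regenerating codes [16], [17]. We replace the subspaces by signals sent for other demand vectors, which removes the need for linearity.

Section II describes the model. Section III presents the scheme, and Section IV the lower bounds. Section V treats schemes with state. Section VI gives numerical values, and Section VII concludes. We write $[L]=\{1,\dots,L\}$.

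## II. System Model

A server holds $N\ge2$ independent files $W=(W_1,\dots,W_N)$, each uniform on $F$ bits. There are $K\ge3$ users. We write $W_{-n}$ for all files except $W_n$.

### A. Cache Placement Phase

The caches are filled once, privately, before any request is known.

**Definition 1.** (Cache Placement) The cache $Z_k$ of user $k$ is a function of $W$ and of the server's randomness, with $H(Z_k)\le MF$.

### B. Delivery Phase

In each round, a demand vector $\boldsymbol d\in[N]^K$ is announced. All users then hear a signal $X_{\boldsymbol d}$ of at most $RF$ bits.

**Definition 2.** (Coded Delivery) Under *D2D delivery*, $X_{\boldsymbol d}=(X_{1,\boldsymbol d},\dots,X_{K,\boldsymbol d})$, where $X_{k,\boldsymbol d}$ is a function of $Z_k$ and $\boldsymbol d$. Under *server delivery*, $X_{\boldsymbol d}$ is a function of $W$, $Z_1,\dots,Z_K$ and $\boldsymbol d$.

D2D delivery is defined as in [7]. It is a special case of server delivery.

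### C. System Requirements

**Definition 3.** (Reliability) For all $k$ and $\boldsymbol d$, user $k$ recovers $W_{d_k}$ from $(Z_k,X_{\boldsymbol d})$ with an error probability that vanishes as $F\to\infty$.

**Definition 4.** (Reusable Secure Caching) For every user $k$ and every $\mathcal N\subseteq[N]$,
$$I\big((W_n)_{n\notin\mathcal N};\ Z_k,\ (X_{\boldsymbol d})_{\boldsymbol d:\,d_k\in\mathcal N}\big)=o(F).\tag{1}$$

In words, a user who only ever requests files in $\mathcal N$ learns nothing about the other files, whatever the other users request. Reference [7] imposes secrecy for a single $\boldsymbol d$.

We denote by $R_D^*(M)$ and $R_S^*(M)$ the infimum of the rates that meet both requirements under D2D and server delivery, respectively. Clearly $R_S^*\le R_D^*$.

## III. Reusable Coded Caching Scheme

Each file is split into $K$ additive shares. User $k$ knows nothing about the $k$th share, and this share enters a signal only when user $k$ requests the file. The signals therefore need no encryption.

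### A. Cache Placement Phase

Fix $t\in\{0,\dots,K-1\}$, and call a string of $F/\binom{K-1}{t}$ bits a packet. Let $\mathcal C$ be the space of packet arrays $(c[T])$, indexed by the $t$-subsets $T\subseteq[K]$, that satisfy
$$\bigoplus_{i\notin T'}c[T'\cup\{i\}]=0\qquad\text{for all }T'\subseteq[K],\ |T'|=t-1.\tag{2}$$
For $t=0$ there is no constraint. For any user $j$, the space $\mathcal C$ has two properties.

1. *The packets with $j\notin T$ can be chosen freely, and they determine the rest.* Indeed, the constraints with $j\notin T'$ define the packets with $j\in T$. After this substitution, every term occurs twice in a constraint with $j\in T'$, so these constraints hold as well.
2. *For $k\ne j$, the packets with $k\in T$ are determined by the $\binom{K-2}{t-1}$ of them that have $j\notin T$.* This follows from (2) with $T'=T\setminus\{j\}$.

By the first property, we may identify each file with an element of $\mathcal C$. Independently for each $n$, the server draws $V_{1,n},\dots,V_{K,n}\in\mathcal C$ uniformly, subject to
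$$V_{1,n}\oplus\dots\oplus V_{K,n}=W_n.$$
For every $n$, user $k$ stores the packets $V_{j,n}[T]$ with $j\ne k$ and $k\in T$. It also stores the sum $\bigoplus_{j\ne k}V_{j,n}$.

The first item occupies $(K-1)\binom{K-2}{t-1}$ packets. It determines the packets of the sum with $k\in T$, so the sum needs only $\binom{K-2}{t}$ more. The memory is therefore
$$M_t=N\Big(1+t\,\frac{K-2}{K-1}\Big).\tag{3}$$

### B. Coded Delivery Phase

User $j$ needs the share $V_{j,d_j}$, and it suffices to deliver the packets with $j\notin T$. Under server delivery, for each $\mathcal S\subseteq[K]$ with $|\mathcal S|=t+1$, the server sends
$$\bigoplus_{j\in\mathcal S}V_{j,d_j}[\mathcal S\setminus\{j\}].$$
Under D2D delivery, which requires $t\ge1$, each packet $c[T]$ is cut into $t$ equal parts $c[T]^{(h)}$, $h\in T$. Each user $h\in\mathcal S$ sends
$$\bigoplus_{j\in\mathcal S\setminus\{h\}}V_{j,d_j}[\mathcal S\setminus\{j\}]^{(h)},$$
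all of whose terms are in its cache.

In both cases, a receiver $j\in\mathcal S$ knows every term but its own. It thus obtains $V_{j,d_j}$, and adding its stored sum gives $W_{d_j}$.

### C. Secrecy Analysis

Suppose that user $k$ requests only files in $\mathcal N$. Everything it observes is a function of the shares $V_{j,n}$ with $j\ne k$ or $n\in\mathcal N$. For each $n\notin\mathcal N$, this list omits one of the $K$ additive shares. Hence the mutual information in (1) is zero.

### D. Rate Calculation

The server sends $\binom K{t+1}$ packets, so its rate is $K/(t+1)$. D2D delivery sends $(t+1)/t$ times as much. We have shown the following.

**Theorem 1.** *With $M_t$ as in (3),*
$$R_S^*(M_t)\le\frac K{t+1}\quad(0\le t\le K-1),\qquad R_D^*(M_t)\le\frac Kt\quad(1\le t\le K-1).$$
*The lower convex envelopes of these points are achievable by memory sharing.*

For $t=K-1$, this is the keyless scheme of [7].

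### E. An Illustrative Example

Let $K=4$ and $t=2$. A file consists of six packets of $F/3$ bits, one on each edge of the complete graph on $[4]$. The three packets at each vertex sum to zero.

For each $n$, user 1 stores $V_{j,n}[12]$ and $V_{j,n}[13]$ for $j=2,3,4$, together with packet $[23]$ of $V_{2,n}\oplus V_{3,n}\oplus V_{4,n}$. Hence $M=7N/3$. For $\mathcal S=\{1,2,3\}$, user 1 sends
$$V_{2,d_2}[13]^{(1)}\oplus V_{3,d_3}[12]^{(1)}.$$
There are twelve such transmissions of $F/6$ bits, so $R=2$.

## IV. Lower Bounds

From now on, entropies are normalized by $F$, and terms that vanish as $F\to\infty$ are omitted. The arguments apply to server delivery, and hence to D2D delivery, unless stated otherwise.

### A. The Cost of a First Request

We call a pair $(k,n)$ a *request*, and say that $X_{\boldsymbol d}$ *serves* the $K$ requests $(k,d_k)$. For a set $B$ of requests, $E_B$ denotes the collection of all signals that serve only requests in $B$.

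From $Z_k$ and the signals that do not serve $(k,n)$, one can decode $W_{-n}$. Thus (1), with $\mathcal N=[N]\setminus\{n\}$, gives
$$H\big(W_n\mid W_{-n},Z_k,(X_{\boldsymbol d})_{d_k\ne n}\big)=1.\tag{4}$$

**Lemma 1.** *Let $d_k=n$, and let $G$ be a collection of signals none of which serves $(k,n)$. Suppose that, for some user $k'$, neither $G$ nor $X_{\boldsymbol d}$ serves $(k',n)$. Then*
$$I(X_{\boldsymbol d};Z_k\mid W,G)\ge1.$$

*Proof.* Reliability and (4) give
$$I(X_{\boldsymbol d};Z_k,W_n\mid W_{-n},G)\ge I(X_{\boldsymbol d};W_n\mid Z_k,W_{-n},G)=1.$$
By (4) for user $k'$, we have $I(X_{\boldsymbol d};W_n\mid W_{-n},G)=0$. The chain rule completes the proof. ∎

In particular, $R\ge1$. Letting one user request files $2,\dots,N$ in turn, while the others request file 1, also gives
$$\mu\triangleq\frac M{N-1}\ge1.$$

### B. Libraries of Any Size

Fix $q\in[K-1]$. Choose $n$ uniformly from $\{2,\dots,N\}$, choose $b$ uniformly from $\{q,\dots,K-1\}$, and choose distinct users $k_1,\dots,k_b$ uniformly at random.

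For $0\le i\le q$, let $B_i$ consist of all requests for files $1,\dots,n-1$ and the requests $(k_j,n)$ with $i<j\le b$. Let $\boldsymbol d$ assign file $n$ to $k_1,\dots,k_q$, and file 1 to everyone else. Then $X_{\boldsymbol d}$ belongs to $E_{B_0}$. For $i\in[q]$, Lemma 1 yields
$$1\le I(X_{\boldsymbol d};Z_{k_i}\mid W,E_{B_i})\le I(X_{\boldsymbol d};E_{B_{i-1}}\mid W,E_{B_i})+I(E_{B_0};Z_{k_i}\mid W,E_{B_{i-1}}).$$
Summed over $i$, the first terms on the right total at most $R$.

To bound the second term, fix $k_i=k$. Let $f_n(s)$ be the mean of $I(Z_k;E_B\mid W)$, where $B$ consists of all requests for files below $n$, and the requests for file $n$ by a random $s$-set of users containing $k$. The second term has mean $f_n(b)-f_n(b-i+1)$.

Since $f_n$ is nondecreasing, the sum of this quantity over $b$ is at most $(i-1)(f_n(K)-f_n(1))$. Since $f_n(1)\ge f_{n-1}(K)$, the further sum over $n$ is at most $(i-1)M$. Therefore,
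$$R\ge q-\binom q2\frac{\mu}{K-q}.$$
Take $q=\lfloor (K+\mu)/(\mu+1)\rfloor$, which lies in $[K-1]$. Then $(q-1)\mu\le K-q$, so $R\ge q/2$. This gives the first part of the next theorem.

**Theorem 2.** *For all $N\ge2$ and $K\ge3$, every reusable scheme satisfies*
$$R\ge\frac{K-1}{2\left(1+\frac M{N-1}\right)}.$$
*For all $M\ge M_1$, the D2D rate of Theorem 1 is at most $21\,R_D^*(M)$.*

*Proof of the second part.* Let $t\le K-1$ be largest with $M_t\le M$. If $t=K-1$, the claim follows from $R_D^*\ge1$. Otherwise $M<(t+2)N$, so $\mu+1<2t+5$. The ratio is then at most $\frac{K}{K-1}\cdot\frac{2(2t+5)}t\le21$. ∎

### C. Large Libraries

Now fix $K$ and $m$, let $M=mN$, and let $N\to\infty$. Define $\tau$ by
$$m=1+\tau\,\frac{K-2}{K-1}.\tag{5}$$

*1) Separating the files.* A scheme may mix the files arbitrarily. The next lemma shows that they separate once enough signals have been revealed. It is proved in the Appendix.

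**Lemma 2.** *Fix an integer $Q$. One can choose at random a labeling of the users, a set $B$ of requests, and $Q$ test files, with a law that is symmetric in the users and in the test files, so that the following holds. The set $B$ contains all requests for at least one file, and no request for a test file. For $J\subseteq[K]$ and a test file $n$, put*
$$U=(W,E_B),\qquad S_{J,n}=E_{B\cup(J\times\{n\})}.$$
*Then, on average over the choice and up to terms that vanish as $N\to\infty$:*

*(a) $I(Z_k;S_{[K],n}\mid U)\le m$ for every $k$ and every test file $n$.*

*(b) The $Q$ variables $S_{[K],n}$ are independent given $U$, and also given $(U,Z_k)$ for each $k$. That is, their joint conditional entropy is the sum of their conditional entropies.*

*(c) $H(X_{\boldsymbol d}\mid U,S_{\{1\},d_1},\dots,S_{\{K\},d_K})=0$ whenever $d_1,\dots,d_K$ are distinct test files.*

In steps 2 and 3, all entropies are conditioned on $U$ and averaged over the random choice. The lemma is used a bounded number of times, so we omit its vanishing terms.

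*2) Revealing the files in layers.* Fix $t\in[K-1]$ and take $Q=K^t$. For each user $l$, fix a set $J_l\subseteq[K]\setminus\{l\}$ with $|J_l|\le K-2$. For a test file $n$, define a *target* and an initial *view* by
$$T_l(n)=S_{J_l\cup\{l\},n},\qquad A^0_l(n)=S_{J_l,n}.$$
Note that $A_l^0(n)$ is part of $T_l(n)$.

Further views are defined recursively. Take $\boldsymbol d$ with distinct test files, and views $A^i_j(d_j)$, $j\in[K]$, that involve pairwise disjoint sets of test files. Abbreviate $A_j^i=A^i_j(d_j)$ and $T_j=T_j(d_j)$, and set
$$A^{i+1}_l(d_l)=\big(X_{\boldsymbol d},\ A^i_1,\dots,A^i_l,\ T_{l+1},\dots,T_K\big).\tag{6}$$
A view of level $i$ involves at most $K^i$ test files. By symmetry, its joint entropies with its target and with the caches do not depend on which files are used.

By (b) and (c), the $K$ pairs $(T_j,A^i_j)$ are independent, and $X_{\boldsymbol d}$ is a function of $T_1,\dots,T_K$. Let
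$$\rho_l=H(X_{\boldsymbol d}\mid A^i_{\le l},T_{>l}),$$
so that $\rho_0=0$ and $\rho_K\le R$. Independence gives $H(X_{\boldsymbol d}\mid A^i_{\le l},T_{\ge l})=\rho_{l-1}$, and hence
$$H(T_l\mid A_l^i)-H(T_l\mid A_l^{i+1})=I(T_l;X_{\boldsymbol d}\mid A^i_{\le l},T_{>l})=\rho_l-\rho_{l-1}.\tag{7}$$
Thus each layer reveals at most $R$ in total. With $v_l^i=I(T_l;A^i_l\mid A^0_l)$, we obtain
$$\sum_{l=1}^Kv_l^i\le iR.\tag{8}$$

By (b), identity (7) also holds with every entropy conditioned on $Z_k$. Put $\beta^i_{kl}=I(Z_k;T_l\mid A_l^i)$. Subtracting the two versions of (7) and summing over $l<k$ gives
$$\sum_{l<k}\big(\beta^i_{kl}-\beta^{i+1}_{kl}\big)=I(X_{\boldsymbol d};Z_k\mid A^i_{<k},T_{\ge k}).\tag{9}$$

To bound the right side, let $G=(A^i_{<k},A^0_k,T_{>k})$. The signals in $G$ and $E_B$ serve file $d_k$ only to users in $J_k$. The signal $X_{\boldsymbol d}$ serves it only to user $k$. Since $|J_k|\le K-2$, Lemma 1 applies, and
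$$\begin{aligned}1\le I(X_{\boldsymbol d};Z_k\mid G)&\le I(X_{\boldsymbol d};T_k\mid G)+I(X_{\boldsymbol d};Z_k\mid G,T_k)\\&\le v_k^{i+1}+I(X_{\boldsymbol d};Z_k\mid A^i_{<k},T_{\ge k}).\end{aligned}$$
The last step holds because $A_k^{i+1}$ contains $X_{\boldsymbol d}$ and $G$.

Insert this in (9), and sum over $i=0,\dots,t-1$ and over $k$. Using $\beta^t_{kl}\ge0$ and (8), we find
$$\Sigma\triangleq\sum_{1\le l<k\le K}\beta^0_{kl}\ \ge\ tK-\binom{t+1}2R.\tag{10}$$
This holds for every admissible choice of $J_1,\dots,J_K$.

*3) Charging $\Sigma$ to the memory.* By symmetry, $I(Z_k;S_{J,n})$ depends only on $s=|J|$ and on whether $k\in J$. Call it $\gamma_s$ if $k\in J$, and $\alpha_s$ otherwise, and set $\gamma_0=0$. We have $\alpha_0=0$, and $\gamma_{K-1}\le m$ by (a). Apply Lemma 1 to a signal in which user $k$ requests $n$ and all other requests lie in $B$. This gives
$$\gamma_{s+1}-\alpha_s\ge1,\qquad 0\le s\le K-2.\tag{11}$$

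We use two ways of choosing $J_l$. In the first, $s$ is uniform on $\{0,\dots,K-3\}$ and $J_l$ is a uniform $s$-subset of $[K]\setminus\{l\}$. Each $\beta^0_{kl}$ with $k>l$ then has mean $x$, where
$$(K-1)(K-2)\,x=\sum_{s=0}^{K-3}\big[s(\gamma_{s+1}-\gamma_s)+(K-1-s)(\alpha_{s+1}-\alpha_s)\big].$$
In the second, which requires $l\ge2$, we take $J_l=[K]\setminus\{1,l\}$. Each $\beta^0_{kl}$ with $k>l$ then equals $y=\gamma_{K-1}-\gamma_{K-2}$.

With $c_s=s\gamma_s+(K-s)\alpha_s$, the bracket above equals $c_{s+1}-c_s-(\gamma_{s+1}-\alpha_s)$. Two applications of (11) give
$$\begin{aligned}(K-1)(K-2)\,x&\le(K-2)\gamma_{K-2}+2\alpha_{K-2}-(K-2)\\&\le K(\gamma_{K-1}-1)-(K-2)\,y.\end{aligned}$$
Hence $(K-1)x+y\le K(m-1)/(K-2)$.

Now choose $J_1$ in the first way. For $l\ge2$, choose $J_l$ in the second way with probability $1/(K-2)$, and in the first way otherwise. Of the $\binom K2$ terms in $\Sigma$, on average $\binom{K-1}2/(K-2)=(K-1)/2$ are of the second kind. Therefore,
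$$\mathbb E\,\Sigma=\frac{K-1}2\big[(K-1)x+y\big]\le\frac{K\tau}2.\tag{12}$$
Combining (10) and (12),
$$R\ge\frac{K(2t-\tau)}{t(t+1)},\qquad t\in[K-1].\tag{13}$$
The right side is the line through $(t-1,K/t)$ and $(t,K/(t+1))$. These are consecutive server points of Theorem 1.

*4) Minimum memory for D2D delivery.* Here we write all conditioning explicitly. Let $d_l=n$ be a test file, and let all other requests of $\boldsymbol d$ lie in $B$. For $k\ne l$, put
$$e_{kl}=H\big(X_{k,\boldsymbol d}\mid W_{-n},S_{[K]\setminus\{l\},n}\big).$$
User $l$ decodes $W_n$ from its cache and the signals of the others. By (4), $\sum_{k\ne l}e_{kl}\ge1$, so each $e_{kl}$ has mean at least $1/(K-1)$.

The variable $X_{k,\boldsymbol d}$ is a function of $Z_k$ and also of $T_l(n)$. Hence
$$\beta^0_{kl}\ge H(X_{k,\boldsymbol d}\mid W,S_{J_l,n})=H(X_{k,\boldsymbol d}\mid W_{-n},S_{J_l,n})\ge e_{kl},$$
where the equality is (4) for a user outside $J_l\cup\{l\}$. Thus $\Sigma\ge K/2$, and (12) gives $\tau\ge1$.

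Together with Theorem 1 and $R\ge1$, these bounds prove our main result.

**Theorem 3.** *Fix $K\ge3$ and $m\ge1$, and define $\tau$ by (5). Let $\mathsf R(\tau)$ be the piecewise linear function through the points $(t,K/(t+1))$, $t=0,\dots,K-1$, with $\mathsf R(\tau)=1$ for $\tau\ge K-1$. For reusable schemes, the following hold.*

1. *Under server delivery,*
$$\lim_{N\to\infty}R_S^*(mN)=\mathsf R(\tau).$$
2. *D2D delivery is feasible for all large $N$ if and only if $m\ge2-\frac1{K-1}$, that is, $\tau\ge1$.*
3. *For $1\le\tau\le K-1$,*
$$\mathsf R(\tau)\le\liminf_{N\to\infty}R_D^*(mN)\le\limsup_{N\to\infty}R_D^*(mN)\le\mathsf R(\tau-1)\le\Big(1+\frac1{\lfloor\tau\rfloor}\Big)\mathsf R(\tau).$$

**Remark 1.** For $\tau\ge K-1$, the optimal D2D rate is $K/(K-1)$. As observed in [7], every user must receive a full file from the others.

## V. Schemes with State

A network could also count rounds and use new keys in each. With the scheme of [7], this costs at least one file of memory per round, so the keys eventually run out. We now show that no use of state can keep the rate bounded as $K$ grows, when $M=O(N)$.

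In a *scheme with state*, the transmissions of a round total at most $RF$ bits and are otherwise arbitrary. They may be interactive, randomized or sent by a server, and they may depend on the current and all past demands. A user decodes from its cache and all signals so far. For every demand sequence, these must reveal only $o(F)$ bits about the files that the user has not yet requested.

### A. The Demand Sequence

In the first round, everyone requests file 1. The later rounds form phases of $N-1$ rounds each. In phase $i$, the members of a new group $\mathcal D_i$ request files $2,\dots,N$ in turn, while all other users request file 1. Some users, called outsiders, belong to no group.

Let $Y_i$ denote the signals of phase $i$. Let $U_i$ consist of $W$ and all earlier signals. In this section, entropies are measured in units of $(N-1)F$ bits, so $H(Z_k)\le\mu$ and $H(Y_i)\le R$.

Repeat the proof of Lemma 1 with $(W_2,\dots,W_N)$ in place of $W_n$, and with an outsider as $k'$. This gives
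$$I(Y_i;Z_k\mid U_i)\ge1\qquad\text{for all }k\in\mathcal D_i.\tag{14}$$
In particular, $\mu\ge1$ and $R\ge1$.

Let $g=2^r$ be the power of two in $[4R,8R)$, and put
$$\kappa=\lceil2\mu\rceil,\qquad L=\lfloor6r\mu^2\rfloor+1.$$
Suppose that $K\ge(\kappa+L)g$. From a uniformly random ordering of the users, take $\kappa g$ outsiders and $L$ disjoint groups of size $g$. All entropies below are averaged over this ordering.

### B. Consumption of the Caches

We show that each phase uses up part of the outsiders' caches. The argument rests on the familiar fact that conditioning on a few variables makes the others nearly independent; see, e.g., [18].

Fix a phase $i$ and condition throughout on $U_i$. Let $O_a$ denote the caches of the first $a$ outsiders, and let $\zeta_i(a)=I(Y_i;O_a)$.

Before phase $i$, the outsiders and the members of $\mathcal D_i$ are interchangeable. Any $a$ of them therefore have the same mean joint cache entropy $h(a)$. The function $h$ is concave, with increments in $[0,\mu]$. For $b\le g$, let $C_b$ denote the caches of $b$ members of $\mathcal D_i$, and put
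$$\phi(b)=I(Y_i;C_b,O_{\kappa b}),\qquad u(b)=\frac{h(\kappa b+b)-h(\kappa b)}b .$$

Let $C_b$ and $C_b'$ belong to disjoint sets of members. For $\kappa b\le a\le2\kappa b$,
$$\begin{aligned}\phi(2b)&\ge I(Y_i;C_b,O_a)+I(Y_i;C'_b,O_a)-I(Y_i;O_a)-I(C_b;C'_b\mid O_a)\\&\ge2\phi(b)-\zeta_i(2\kappa b)-\big[2h(a+b)-h(a)-h(a+2b)\big].\end{aligned}$$
Average over $a=\kappa b,(\kappa+1)b,\dots,(2\kappa-1)b$. The bracket telescopes, and by concavity its average is at most $b\,(u(b)-u(2b))/\kappa$. Hence
$$\frac{\phi(2b)}{2b}\ge\frac{\phi(b)}b-\frac{\zeta_i(2\kappa b)}{2b}-\frac{u(b)-u(2b)}{2\kappa}.$$

Sum over $b=1,2,4,\dots,g/2$. We have $\phi(1)\ge1$ by (14), $\phi(g)/g\le R/g\le1/4$, and $u(1)/(2\kappa)\le1/4$. It follows that
$$\sum_b\frac{\zeta_i(2\kappa b)}{2b}\ge\frac12 .$$

On the other hand, the chain rule over the phases gives $\sum_i\zeta_i(a)\le a\mu$. Thus $L/2\le r\kappa\mu\le3r\mu^2$, which contradicts the choice of $L$.

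We conclude that $K<(\kappa+L)g\le8r\mu^2g$, where we used $r\ge2$. Since $g<8R$, we obtain the following theorem.

**Theorem 4.** *Every scheme with state that is reliable and secure for an unlimited number of rounds satisfies*
$$R\log_2(8R)>\frac K{64}\Big(\frac{N-1}M\Big)^2 .$$
*In particular, $M=O(N)$ implies $R=\Omega(K/\log K)$.*

**Remark 2.** The proof uses at most $7N\mu^2\log_2(8R)$ rounds.

## VI. Numerical Results

Table I compares single-use and reusable schemes for $K=100$ and $N\to\infty$. A cache of about twice the library size gives rate 1.5 for one round. A reusable scheme with that cache needs rate at least 50. The gap between our D2D bounds narrows as the memory grows.

**Table I.** Rates for $K=100$ and $N\to\infty$.

| $t$ | $M/N$ | Single use, D2D [7] | Reusable, server optimum (D2D lower bound) | Reusable, D2D scheme |
|---|---|---|---|---|
| 1 | 1.99 | 1.50 | 50 | 100 |
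| 5 | 5.95 | 1.17 | 16.67 | 20 |
| 10 | 10.90 | 1.09 | 9.09 | 10 |
| 50 | 50.49 | 1.02 | 1.96 | 2 |

## VII. Conclusions

We have studied secure coded caching when one placement must serve an unlimited number of rounds. For reusable schemes and large libraries, a keyless scheme based on additive shares is exactly optimal under server delivery. It also attains the minimum memory for D2D delivery, and its D2D rate is within a factor $1+1/t$ of optimal. The required memory is about $KN/R$, roughly $K$ times what a single round needs when the rate is large.

Two gaps remain. We have not determined the exact D2D rate for $1\le\tau<K-1$. For schemes with state, the lower bound decays quadratically in $M/N$, while the achievable rate decays linearly. Our lower bounds rely on secrecy across rounds, so they do not determine the single-use trade-off of [7].

## Appendix: Proof of Lemma 2

Label the users at random and order the files at random. Let $w=\lceil N^{3/4}\rceil$, and choose $b$ uniformly from $\{w,\dots,N-Kw-Q\}$. The files are used as follows.

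- The first $Kw$ files are *reserved*, $w$ for each user. For a file $n$ reserved for user $l$, the set $B$ contains only $(l,n)$.
- The next $b$ files are *complete*. For these, $B$ contains all $K$ requests.
- The next $Q$ files are the test files.

This choice has the required symmetry, and $b$ takes $N-o(N)$ values.

*Proof of (a).* The quantity $I(Z_k;S_{[K],n}\mid U)$ is the increase of $I(Z_k;E_B\mid W)$ when $b$ grows by one. These increases sum to at most $M$, so their average is at most $m+o(1)$.

*A counting bound.* Let $P_1,\dots,P_s$ be disjoint subsets of a set $C$ of requests. We claim that
$$\sum_iH(E_C\mid W,E_{C\setminus P_i})\le K^2M,\qquad\sum_{i<j}H(E_C\mid W,E_{C\setminus P_i},E_{C\setminus P_j})\le K^3M.\tag{15}$$

List the signals in $E_C$. Let $\eta_{\boldsymbol d}$ be the entropy of $X_{\boldsymbol d}$ given $W$ and the signals listed before it. All signals are functions of $W$ and the caches, so $\sum_{\boldsymbol d}\eta_{\boldsymbol d}\le KM$.

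The $i$th term of the first sum is at most the total $\eta_{\boldsymbol d}$ of the signals that serve a request in $P_i$. The $(i,j)$ term of the second sum is at most the total $\eta_{\boldsymbol d}$ of the signals that serve requests in both $P_i$ and $P_j$. Each signal serves $K$ requests, which proves (15).

Next, let $P_1,\dots,P_s$ be pairwise disjoint and disjoint from $B$. For $I\subseteq[s]$, write $C_I=B\cup\bigcup_{i\in I}P_i$. Revealing the collections $E_{C_I}$ in order of increasing $|I|$ gives
$$H\big(E_{C_{[s]}}\mid W,E_{B\cup P_1},\dots,E_{B\cup P_s}\big)\le\sum_{|I|\ge2}H\big(E_{C_I}\mid W,E_{C_I\setminus P_i},E_{C_I\setminus P_j}\big),\tag{16}$$
where $i$ and $j$ are the two smallest elements of $I$.

*Proof of (c).* Apply (16) with $P_l=\{(l,d_l)\}$, $l\in[K]$. Given $C_I$, the request $(i,d_i)$ is uniform among $w+1$ requests of user $i$: itself and the reserved ones. The same holds, independently, for user $j$. By (15), each term of (16) has mean at most $K^3M/w^2=O(N^{-1/2})$. There are fewer than $2^K$ terms, and $X_{\boldsymbol d}$ belongs to $E_{C_{[K]}}$.

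*Proof of (b).* Apply (16) with $P_i$ equal to the set of all requests for the $i$th test file. Given $C_I$, the two removed files form a uniform pair among at least $w$ files whose requests all lie in $C_I$. By (15), each term has mean at most $K^3M/\binom w2$. Hence the variables $S_{[K],n}$ determine $E_{C_{[Q]}}$ up to a conditional entropy of $o(1)$.

Let $G$ be empty or equal to some $Z_k$, and let $\theta(b)$ be the mean of $H(S_{[K],n}\mid U,G)$ for a given $b$. The individual conditional entropies in (b) sum to $Q\theta(b)$. By the previous paragraph and the chain rule, the joint conditional entropy is
$$\theta(b)+\theta(b+1)+\dots+\theta(b+Q-1)-o(1).$$
After summing over $b$, the two expressions differ by at most $Q^2$ boundary terms and a total of $o(N)$. By the first bound in (15), each boundary term is at most $K^2M/w=O(N^{1/4})$. Dividing by the $N-o(N)$ values of $b$ proves (b). ∎
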